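# How Much of Its Plan Can a Response Regret Minimizer Reveal?

Claude

*Autonomous unpublished manuscript*

## Abstract

Swap response regret compares an agent to a robot that is dropped into a repeated game and told, one move at a time, what the agent would have done. We ask how much more the robot can be told. Suppose that it sees the agent's realized contingent plan for the next $k$ steps, in a history of length $T$, and fix any $\delta>0$.

An agent that randomizes independently after every history can drive its regret to zero in every $n\times m$ game if $(nm)^k=o(\log T)$. In an $n\times n$ matching game it cannot if $k\ge(1+\delta)\log_{n^2}\ln T$. An agent that draws one fresh random number per time step tolerates exponentially more: every $k=o(\log T)$, but not $(1+\delta)\log_n T$ in the matching game. In a $2\times2$ game with any discount factor in $(0,1)$, no way of randomizing tolerates $k=T^\delta$. Finally, for those discount factors, two swap response regret minimizers playing matching pennies almost surely stay away from the correlated equilibria in which each is told its whole plan.

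## Introduction

A referee can recommend behavior in a repeated game in different ways. It can whisper one move at a time, as in (vSF08), or it can hand each agent a complete plan, as in (Aum74). The more it reveals, the more an agent can exploit, and the stronger is the claim that obedience is optimal.

Zinkevich (Zin05) notes this choice and takes the first option. His Theorem 3 says that swap response regret can be minimized. His Theorem 4 says that two minimizers then approach the correlated equilibria of the repeated game. Do these theorems survive if the referee announces $k$ steps at a time?

They survive for every fixed $k$, but not for whole plans. In between, the answer depends on something that has no effect on the distribution of play: how the agent's coin flips at different histories are related.

| The plan is drawn | Achievable in every game | Impossible in some game |
|---|---|---|
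| independently at each history | $(nm)^k=o(\log T)$ | $k\ge(1+\delta)\log_{nm}\ln T$, with $m=n$ |
| independently at each time step | $k=o(\log T)$ | $k\ge(1+\delta)\log_n T$ |
| in any way | $k=o(\log T)$ | $k\ge T^\delta$, with a positive discount factor |

The first row locates the threshold up to a factor $1+o(1)$ when $m=n$, and the second locates its order. The third leaves a gap, which we do not close.

We first define previews and show why whole plans are too much. We then construct the agents in the table and prove the first two lower bounds. Last, we show how an opponent defeats any way of randomizing by replaying the past.

## Fundamentals

### Repeated Games and Plans

The first agent has a set $A_1$ of $n\ge2$ actions, and the second has $m$ actions. Utilities lie in $[0,1]$, and $u$ is the utility of the first agent. The game and the discount factor $\gamma\in[0,1)$ are fixed.

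Let $H^t$ be the set of histories of length $t$, $H^{<t}$ the set of shorter ones, and $H$ the set of all finite histories. The $t$th joint action of $h$ is $h_t=(a_t,b_t)$, and $h(t)$ consists of the first $t$ joint actions.

A **plan** is a function $\pi:H\to A_1$. Its continuation after $g$ is $\pi_g(g')=\pi(g\circ g')$. Its **level** $t$ is its restriction to $H^{t-1}$. We write $\tau$ for a plan of the second agent.

### Three Ways to Flip Coins

An agent is a distribution over plans. We consider three classes, each containing the one before.

1. In a **behavior**, the values $\pi(g)$ are independent. This is what results from simulating a function $\sigma:H\to\Delta(A_1)$ separately after every history.
2. In a **fresh-coin agent**, the levels are independent. For example, the agent might sample $\sigma(g)$ using one uniform random number shared by all histories of the same length.
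3. An **unrestricted agent** is any distribution. It may, for example, consult a huge secret random table throughout the game.

All three classes generate the same distributions of play (Kuh53).

## Previews and the Omniscient Builder

The **$k$-preview** at $g$ is the restriction of $\pi_g$ to $H^{<k}$. Thus a 1-preview is a suggested action, and an $\infty$-preview is a whole continuation plan. The preview *at step $t$* is the preview at $h(t-1)$.

As in (Zin05), a builder sees $\pi$, $\tau$ and the history $h$ they generate, and then builds a deterministic robot. The robot is placed at a step $t$, which it is not told, and plays a trial against $\tau_{h(t-1)}$. It remembers its own trial, and before each move it sees the $k$-preview at the history it has reached. Let $u^{\rm rob}_{t,i}$ be its utility $i$ steps into the trial. The **preview regret** is

$$R^k_T=\max_{\rm robots}\ \frac1T\sum_{t=1}^T\sum_{i=0}^{T-t}\gamma^i\big(u^{\rm rob}_{t,i}-u(h_{t+i})\big).$$

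For $k=1$ this is swap response regret. It is nondecreasing in $k$. It lies in $[0,1/(1-\gamma)]$, since the robot can obey the suggestions.

An agent **minimizes $k(\cdot)$-preview regret** if for every $\epsilon>0$ there is a $T_0$ such that, for all $\tau$,

$$P\big(\exists T>T_0:\ R^{k(T)}_T>\epsilon\big)<\epsilon .$$

This implies $\sup_\tau E[R_T^{k(T)}]\to0$. Our lower bounds concern this expectation and hold even for agents that know $T$. Their proofs use randomized opponents, and averaging then gives a single plan $\tau$.

Preview regret also measures distance from equilibrium. Imagine a bag with $T$ balls, the $t$th labeled $(\pi_{h(t-1)},\tau_{h(t-1)})$. The referee draws a ball and keeps each agent informed $k$ steps ahead. The most that the first agent gains by disobeying is $R^k_T$, up to a truncation error of $O(1/T)$.

## Motivation for Bounded Previews

If a finite game tree is played in separate episodes, one can minimize swap regret over whole strategies (DDFG24; PR24), though not in a number of episodes polynomial in both the size of the tree and the inverse accuracy (DFG+24). Those results use resets and evaluate mixed strategies. Here there is one history, the trials overlap, and the builder sees the realized plan. Other regret notions for responsive opponents (ADMM18; LOYZ26) do not show the comparator the agent's future plan. We know of no earlier bounds in the present setting for $k>1$.

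**Game 1: Matching Pennies**

| | 0 | 1 |
|---|---|---|
| **0** | 1,0 | 0,1 |
| **1** | 0,1 | 1,0 |

Whole plans fail because an agent that learns cannot return to a plan with which it has already lost. Its plan therefore serves as a clock.

**Theorem 1** *Let $0<\gamma<1$. If two unrestricted agents that minimize swap response regret play Game 1, then almost surely the larger of their two $\infty$-preview regrets is at least $\gamma^2/2-o(1)$.*

**Proof.** Consider either agent. There are countably many opponents that play a fixed, eventually periodic sequence of actions. So, almost surely, its plan $\pi$ has $R^1_T\to0$ against all of them. Fix such a $\pi$.

Suppose that $g\circ g'$ is consistent with $\pi$, that $\pi_g=\pi_{g\circ g'}$, and that the agent loses some step of $g'$. Let the opponent play its part of $g\circ g'\circ g'\circ\cdots$. Then this history is what occurs. A robot can obey for $|g'|$ steps and then use periodicity to win every step. Hence $\liminf R^1_T\ge\gamma^{2|g'|}$, a contradiction. Therefore, against any opponent, different lost steps have different continuation plans.

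One agent loses at least half of the first $T$ steps, say at $t_1<\dots<t_N$. Its robot obeys the first suggestion. If it wins that step, it keeps obeying. If it loses, its initial preview identifies the step $t_i$ at which it was placed. The builder knows the opponent's continuation from there, so the robot wins every later step. For $i<N$ it gains at least $\gamma^{t_{i+1}-t_i}$. By convexity these gains total at least $(N-1)\gamma^{T/(N-1)}\ge(\gamma^2/2-o(1))T$. ∎

Learning is the obstacle here. Let one agent cycle through a binary de Bruijn sequence of period $2^d$. Let the other use the same sequence with one symbol deleted from its longest run of zeros. The periods are coprime, so the two phases are asymptotically independent. Each agent's next $d$ actions are within $2^{-d}$ of uniform in total variation. Both $\infty$-preview regrets are therefore $O(\gamma^d+2^{-d})$ in the limit.

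## Minimizing Preview Regret

**Theorem 2** *Fix any game, any $\gamma\in[0,1)$ and any nondecreasing $k(\cdot)$.*

*(a) If $(nm)^{k(T)}=o(\log T)$, some behavior minimizes $k(\cdot)$-preview regret.*

*(b) If $k(T)=o(\log T)$, some fresh-coin agent does.*

If both agents use this theorem, their bag becomes an approximate correlated equilibrium for a referee who announces $k(T)$ steps ahead.

The proof uses geometric restarts (as in KL02), a fixed point (as in KF04; BM07), and importance weighting (ACBFS02). It also uses two standard bounds (CBL06, Theorem 2.2 and Appendix A).

* For $N$ experts and $M$ rounds with gains in $[-c,c]$, exponential weights has total regret at most $c\sqrt{2M\ln N}$.
* For $N$ mean-zero martingales, each with $M$ increments in $[-c,c]$, the expected maximum of the final values is at most $c\sqrt{2M\ln N}$.

### Blocks and Batches

First fix $T$ and $\epsilon\in(0,1)$. Put $B=\lceil1/\epsilon\rceil$, $k'=k(T)+B$ and $M=\lfloor\sqrt{T/B}\rfloor$. Divide time into $M$ **batches**, each made of $M$ **blocks** of $B$ steps. Afterwards the agent plays a constant action.

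At the start of a batch, the agent chooses a function $\sigma:H^{<B}\to\Delta(A_1)$, determined by the history. It uses $\sigma$ in every block of the batch. At a history $g$ whose part in the current block is $\bar g$, it samples $\sigma(\bar g)$ by applying the inverse distribution function to a uniform number. In case (a) each history has its own number. In case (b) each time step has its own number. This is the only difference between the constructions.

Let $d=\lceil k'/B\rceil$. Call a block **interior** unless it is among the last $d$ of its batch. In an interior block, given the history so far, the $k'$-preview has a law $\kappa_\sigma(\bar g)$ depending only on $\sigma$ and $\bar g$. This law is continuous in $\sigma$, because for almost every draw of the finitely many uniform numbers involved, the preview is locally constant at $\sigma$.

Let $\mathcal X$ be the set of previews that can arise in this way, over all $\sigma$.

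* In case (a), $|\mathcal X|\le n^{(nm)^{k'}}$.
* In case (b), a preview is determined by $\bar g$ and by $k'$ maps from $H^{<B}$ to $A_1$, so $|\mathcal X|\le|H^{<B}|\,n^{k'|H^{<B}|}$.

For fixed $\epsilon$, both bounds are $T^{o(1)}$.

During its first $B$ moves, a robot learns nothing about the plan beyond the $k'$-preview at its starting step. It therefore acts as a map $\psi$ from $\mathcal X$ to $B$-step plans. The set $\Psi$ of these maps has $\ln|\Psi|\le T^{o(1)}$.

Number the steps of an interior block $s=1,\dots,B$, and let $X_s$ be the $k'$-preview at step $s$. Let $V_s(\psi)$ be the discounted utility that $\psi(X_s)$ would earn from step $s$ to the end of the block. Define

$$Z(\psi)=(1-\gamma)\sum_{s=1}^BV_s(\psi)-\sum_{s=1}^Bu(h_s)\ \in[-B,B].$$

**Lemma 1** *For every distribution $\nu$ on $\Psi$ there is a $\sigma$ with two properties. The probability $P_\sigma(g)$ that it plays its part of any $g\in H^B$ is at least $\epsilon n^{-B}$. Against every opponent, $\sum_\psi\nu(\psi)E[Z(\psi)]\le\epsilon B$.*

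**Proof.** Given $\sigma$, define an auxiliary player for one block. With probability $\epsilon$ it explores, playing uniformly throughout. Otherwise it restarts at the first step, and independently with probability $1-\gamma$ at each later step. On restarting after $\bar g$, it draws fresh $\psi\sim\nu$ and $X\sim\kappa_\sigma(\bar g)$, and follows $\psi(X)$ until the next restart.

The probability that this player plays its part of a given history is continuous in $\sigma$ and at least $\epsilon n^{-B}$. So its conditional action probabilities $F(\sigma)$ are continuous in $\sigma$. By Brouwer's theorem, choose $\sigma=F(\sigma)$. The auxiliary player and $\sigma$ then generate the same distribution of play against every opponent.

Let $v(\bar g)\in[0,1/(1-\gamma)]$ be the expected discounted utility of a freshly drawn $\psi(X)$, from $\bar g$ to the end of the block. A plan started at step $s$ is still running at step $s+i$ with probability $\gamma^i$. Thus

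$$E\sum_su(h_s)\ \ge\ (1-\gamma)\sum_sE\big[\mathbf 1\{\text{no exploration}\}\,v(h(s-1))\big]\ \ge\ (1-\gamma)\sum_sE[v(h(s-1))]-\epsilon B.$$

Finally, $E[v(h(s-1))]=\sum_\psi\nu(\psi)E[V_s(\psi)]$, since $X_s$ has conditional law $\kappa_\sigma(h(s-1))$. ∎

### Proof of Theorem 2

*Estimating $Z$.* For $g\in H^B$, let $Q_{s,\psi}(g)$ be the probability of playing one's part of $g$ by following $\sigma$ before step $s$ and $\psi(X_s)$ afterwards. Put

$$z_\psi(g)=(1-\gamma)\sum_sQ_{s,\psi}(g)\sum_{i=0}^{B-s}\gamma^iu(g_{s+i})-P_\sigma(g)\sum_su(g_s).$$

This does not depend on the opponent, and $|z_\psi(g)|\le B$. Its sum over all $g$ consistent with the opponent's plan is $E[Z(\psi)]$. So if $g$ is the block actually played, $\hat Z(\psi)=z_\psi(g)/P_\sigma(g)$ has the same expectation as $Z(\psi)$. When $\sigma$ comes from Lemma 1, both are bounded in absolute value by $G=Bn^B/\epsilon$.

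*A known horizon.* Run exponential weights on $\Psi$ with one round per batch. The gain of $\psi$ is the sum of $\hat Z(\psi)$ over the batch's interior blocks. In each batch use the $\sigma$ that Lemma 1 gives for the current weights. Summing over all interior blocks $b$,

$$E\max_\psi\sum_b\hat Z_b(\psi)\le\epsilon T+MG\sqrt{2M\ln|\Psi|}=\epsilon T+o(T).$$

The difference $Z_b(\psi)-\hat Z_b(\psi)$ has mean zero given the levels before block $b$. It is determined by the levels up to the end of block $b+d$. Within each residue class of $b$ modulo $d+1$, these differences are therefore martingale increments, and

$$E\max_\psi\sum_b\big(Z_b(\psi)-\hat Z_b(\psi)\big)\le(d+1)\,2G\sqrt{2M^2\ln|\Psi|}=o(T).$$

Only $o(T)$ steps lie outside interior blocks. Cutting the robot's trials at the end of their block loses at most $(1-\gamma)^{-2}$ per block. The agent's own trial utilities total at least $(1-\gamma)^{-1}\sum_tu(h_t)-(1-\gamma)^{-2}$. Hence

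$$(1-\gamma)\,T R_T^{k(T)}\le\max_\psi\sum_bZ_b(\psi)+\frac{T}{B(1-\gamma)}+o(T).$$

So $\sup_\tau E[R_T^{k(T)}]\le2\epsilon(1-\gamma)^{-2}+o(1)$. Letting $\epsilon$ decrease slowly with $T$ gives agents whose worst expected regret tends to zero.

*All horizons at once.* The hypotheses on $k(T)$ also hold for $k(T^3)$. Divide time into epochs of lengths $1,2,3,\dots$. In epoch $j$, start afresh with the agent for horizon $j$ and preview length $k(j^3)$. Let $R_j\ge0$ be its regret when that epoch is viewed as a separate game, with a constant plan after its end. Then $E[R_j\mid\text{earlier epochs}]\le\epsilon_j$, where $\epsilon_j\to0$ does not depend on $\tau$.

Suppose that $J$ epochs are complete at time $T$, so $T\sim J^2/2$. For $j\ge T^{1/3}$ we have $k(T)\le k(j^3)$. A trial in such an epoch matches a trial in the separate game until $k(T)$ steps before the epoch ends. The epoch therefore contributes at most $jR_j+O(k(T))$ to $TR_T^{k(T)}$. The early epochs and the incomplete one contain $O(T^{2/3})$ steps. Thus

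$$TR_T^{k(T)}\le\sum_{j\le J}jR_j+O(T^{2/3}).$$

By Azuma's inequality, $\sum_{j\le J}j(R_j-\epsilon_j)$ exceeds $J^{7/4}$ with probability at most $\exp(-(1-\gamma)^2\sqrt J/2)$. These probabilities are summable, uniformly in $\tau$. ∎

## Telling Time from a Preview

An agent must randomize to avoid being exploited, but its randomness shows up in its previews. Call a step **unique** if no other step in $1,\dots,T$ has the same $k$-preview. A robot placed at a unique step knows where it is. Call a step a **repeat** if an earlier step has the same preview. If there are $N$ repeats, at least $T-2N$ steps are unique.

The **matching game** extends Game 1: both agents have $n$ actions, and $u(a,b)=\mathbf 1\{a=b\}$.

**Theorem 3** *For every $n\ge2$ and $\delta>0$ there is a $c>0$ such that the following holds in the matching game, for every $\gamma\in[0,1)$ and all large $T$.*

*(a) If $k\ge(1+\delta)\log_{n^2}\ln T$, every behavior has $\sup_\tau E[R^k_T]\ge c$.*

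*(b) If $k\ge(1+\delta)\log_nT$, every fresh-coin agent has $\sup_\tau E[R^k_T]\ge c$.*

**Proof.** By monotonicity, let $k$ be the smallest integer allowed. Choose $\eta\in(0,1/2)$ so that

$$(1+\delta)(1-\eta)\big(1-\log_n(1+\eta)\big)\ge1+\delta/2 .$$

Call $g$ **balanced** if $P(\pi(g)=a)$ is within $\eta/n$ of $1/n$ for every $a$. The opponent is the behavior that plays uniformly at balanced histories and elsewhere plays the agent's least likely action. That action has probability at most $1/n-\eta/n^2$. Let $\beta$ be the expected fraction of the $T$ steps played from unbalanced histories.

Consider a robot that matches the opponent on its first move if placed at a unique step, and makes all other moves uniformly at random. Some deterministic robot does at least as well. Each random move earns $1/n$ in expectation, so

$$E[R_T^k]\ \ge\ \frac{\eta\beta}{n^2}+\frac{E[\#\text{ unique steps}]}{2T}.\tag{1}$$

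Call $t\le T-k$ **mixed** if at most $\eta k$ of the histories $h(t-1),\dots,h(t+k-2)$ are unbalanced and the last of them is balanced. The expected fraction of steps that are not mixed is at most $\beta/\eta+\beta+k/T$. We claim that, uniformly in $t$,

$$P(t\text{ is mixed and a repeat})=o(1).\tag{2}$$

Given (2), the expected fraction of repeats is at most $2\beta/\eta+o(1)$. If $\beta\ge\eta/8$, the first term of (1) is at least $\eta^2/(8n^2)$. Otherwise the second is at least $1/4-o(1)$. So it suffices to prove (2).

*Behaviors.* Condition on $h(t-1)=g$. Let $N$ be the number of $g'\in H^{k-1}$ for which $g\circ g'$ is balanced. At a balanced history each joint action has probability at most $(1+\eta)/n^2$. Therefore

$$P(t\text{ is mixed}\mid g)\le N\Big(\frac{1+\eta}{n^2}\Big)^{(1-\eta)k-1}=O\big(N(\ln T)^{-1-\delta/2}\big).$$

This is $o(1)$ if $N\le8\ln T$.

Suppose instead that $N>8\ln T$. The last level of the preview at $t$ is independent of $g$ and of all earlier previews. It contains $N$ independent entries, none of which takes any value with probability above $3/4$. So $P(t\text{ is a repeat}\mid g)\le T(3/4)^N\le1/T$.

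*Fresh-coin agents.* Fix $t'<t$. If the previews at $t'$ and $t$ agree, then

$$a_{t+i}=\pi\big(h(t'-1)\circ h_t\cdots h_{t+i-1}\big)\qquad(0\le i<k).$$

The right side is determined by $\tau$ and the levels below $t+i$. Given these, the equality has probability at most $\theta=(1+\eta)/n$ whenever $h(t+i-1)$ is balanced. Multiply the indicator that all equalities so far hold by $\theta^{-1}$ for each balanced history so far. The result is a supermartingale starting at 1. Hence the probability that the previews agree and $t$ is mixed is at most $\theta^{(1-\eta)k}\le T^{-1-\delta/2}$. Summing over $t'$ gives (2). ∎

## Replaying the Past

This argument fails for an unrestricted agent, which can secretly reuse previews. Counting previews does not directly repair it. The entropy bounds that make small automata predictable (NO00) need a horizon larger than $S\log S$ for $S$ states. An agent that uses each preview a thousand times has $S=T/1000$, and those bounds say nothing.

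Instead, our opponent occasionally guesses that the present preview has occurred before, and repeats what it did then. The guess is rarely right. When it is, the agent repeats itself for $k$ steps, and the opponent can promise rewards for deviations that the agent will never make. Forcing an automaton to repeat itself is a classical idea (BP93). Here the earlier occurrence has to be found without knowing the automaton.

**Game 2: The Gift Game** ($u(a,b)=b$)

| | 0 | 1 |
|---|---|---|
| **0** | 0,0 | 1,0 |
| **1** | 0,1 | 1,1 |

**Theorem 4** *For every $\gamma\in(0,1)$ there is a $c>0$ such that, for all large $T$ and all $(\ln T)^7\le k\le\sqrt T$, every unrestricted agent in Game 2 has*

$$\sup_\tau E[R^k_T]\ \ge\ \frac{c\,x}{\ln(e/x)},\qquad x=\frac{\ln k}{\ln T}.$$

*In particular, by monotonicity in $k$, an agent can minimize $k(\cdot)$-preview regret in Game 2 only if $k(T)=T^{o(1)}$.*

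### The Opponent

Set

$$\eta=\frac{\gamma(1-\gamma)}4,\quad K=\Big\lceil\frac{4\ln T}{\eta}\Big\rceil,\quad q=k^{-1/3},\quad p=\frac{c_0x}{\ln(e/x)},\quad \rho=C_0p.$$

We choose $C_0$ large, then $c_0$ small, and then $T$ large. Constants in $O(\cdot)$ depend only on $\gamma$.

A binary string is **sparse** if each of its prefixes has at most a $\rho$ fraction of ones. An **option** is either a lag in $\{1,\dots,K\}$ or a sparse string of length $K$. The number of options is $J\le K+(e/\rho)^{\rho K}$.

With $c'=C_0c_0\le1$ we have $\rho\ln(e/\rho)\le c'(2+\ln(1/c'))x$. Also $p\ge c_0/\ln T$ for large $T$. We can therefore assume

$$\rho\le\eta,\qquad J\le2k^{1/3},\qquad qK\le p,\qquad k/T\le p,\qquad K<k.\tag{3}$$

The opponent knows the agent's distribution, so it can compute the conditional law of $a_t$ given $h(t-1)$. We take this law to be uniform at histories the agent never produces. An action is **unlikely** if it has conditional probability below $\eta$. A step is **skewed** if it has an unlikely action. The **window** at $t$ is $h_t\cdots h_{t+K-1}$. It is **new** if it differs from the window at every earlier step.

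For each $t$, the opponent independently draws a start bit with mean $q$, a uniform option, and bits $\xi_{t,0},\xi_{t,1}$ with mean $p$. Step $t$ is **free** unless it belongs to an attempt begun earlier.

A free step with start bit 0 is **normal**. At a normal step, $b_t=1$ exactly when $a_{t-1}$ was unlikely or $\xi_{t,a_{t-1}}=1$. A normal first step has $b_1=0$.

A free step $t$ with start bit 1 begins an **attempt**.

1. If the option is a lag $\Delta$, play $b_{t-\Delta}$ for one step, or 0 if $\Delta\ge t$.
2. If the option is a string, play it for $K$ steps. Then let $t-\Delta$ be the first step whose window equals the window at $t$.
3. If $1\le\Delta<t$ and $b_{t-\Delta}\cdots b_{t-1}$ is sparse, continue with replay steps. Otherwise end the attempt.
4. At a **replay** step $s$, play $b_{s-\Delta}$ if $a_{s-1}=a_{s-1-\Delta}$. Otherwise play 1 and end the attempt.

Once the draws are fixed, these rules define a plan at every history. The expected number of attempts is at most $qT$.

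### Proof of Theorem 4

We may assume that $E[R^k_T]\le p$ against this opponent, since otherwise we are done.

Call $t<T$ **plain** if steps $t$ and $t+1$ are both normal. This depends only on $h(t-1)$ and the opponent's draws. Given $h(t-1)$, those draws are independent of $a_t$. Let $\beta$ be the expected fraction of steps that are plain and skewed. Let $\beta'$ be the expected fraction of replay steps, and $r$ the agent's expected average utility.

*Step 1: skewed steps and replays are rare.* An attempt that reaches the replay stage repeats a sparse string periodically, apart from a final 1. So an attempt with $j$ replay steps pays at most $K+1+\rho j$. Adding the normal steps, with one unit for the step following each attempt,

$$r\le p+\eta\beta+\rho\beta'+q(K+2).\tag{4}$$

Consider the robot that always reverses its first suggestion. It is paid on its second move if it starts at a plain skewed step where the agent took the likely action. It is also paid if that second move falls on a replay step other than the first or last of an attempt. Utilities are nonnegative, so by (3) and (4),

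$$E[R^k_T]\ \ge\ \gamma\big((1-\eta)\beta+\beta'-2q\big)-\frac r{1-\gamma}\ \ge\ \frac\gamma2(\beta+\beta')-O(p).$$

Hence $\beta$, $\beta'$ and $r$ are $O(p)$. The expected fraction of steps that are not plain is at most $\beta'+q(K+1)+1/T=O(p)$. So the expected fraction of skewed steps is also $O(p)$.

*Step 2: most steps could be found again.* Call $t\le T-k$ **good** if it is normal, its window is new, and $b_t\cdots b_T$ is sparse.

The steps that fail the last condition can be covered by disjoint intervals in which the density of ones exceeds $\rho$. To see this, repeatedly take the first uncovered failing step and a prefix that witnesses its failure. Their expected fraction is therefore at most $r/\rho=O(1/C_0)$.

The expected fraction of windows with more than $K/2$ skewed steps is $O(p)$. At a step that is not skewed, any prediction made from the history is right with probability at most $1-\eta$. Fix $t'<t$. By the supermartingale argument of Theorem 3, the probability that the window at $t$ equals the window at $t'$ and has at most $K/2$ skewed steps is at most $(1-\eta)^{K/2}\le T^{-2}$. So the expected fraction of windows that are not new is $O(p)$.

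With $C_0$ large and $c_0$ small, the expected number of good steps is at least $0.95T$.

*Step 3: good steps seldom share a preview.* Call a free step $t\le T-k$ **primed** if there is a $t'<t$ such that

* the previews at $t'$ and $t$ agree,
* $b_{t'}\cdots b_{t-1}$ is sparse, and
* either $t-t'\le K$ or the window at $t'$ is new.

This event is determined by $\pi$ and the opponent's draws for steps before $t$.

At a primed step, with probability at least $q/J$, an attempt begins with the right option. The right option is the lag $t-t'$ if that is at most $K$, and otherwise the string $b_{t'}\cdots b_{t'+K-1}$. Because the previews agree, the agent repeats its earlier actions as long as the opponent does, for up to $k$ steps. In the string case the window at $t$ thus equals the new window at $t'$, so the opponent finds $\Delta=t-t'$. In both cases the attempt occupies all of the steps $t,\dots,t+k-1$.

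Attempts are disjoint, so this happens at most $T/k$ times. Therefore

$$E[\#\text{ primed steps}]\le\frac{J}{q}\cdot\frac Tk\le2Tk^{-1/3}=o(T).$$

A good step that shares its preview with an earlier good step is primed. So the expected number of distinct previews is at least $0.9T$. The expected number of unique steps is then at least $0.8T$, and that of unique plain steps is at least $0.75T$.

*Step 4: the builder profits from unique steps.* Build a robot that reverses its first suggestion at each unique plain step $t$ with $\xi_{t+1,1-a_t}=1$. Wherever else it is placed, it obeys throughout. Each reversal earns 1 on the next move.

The bit $\xi_{t+1,1-a_t}$ is never read in the actual play. Given $\pi$, the play and the types of all steps, it still has mean $p$. Hence

$$E[R^k_T]\ \ge\ p\Big(0.75\,\gamma-\frac r{1-\gamma}\Big)\ \ge\ \frac{\gamma p}2$$

when $c_0$ is small. ∎

## Future Work

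### Secret Randomness

Can an unrestricted agent tolerate previews much longer than $\log T$ in every game? Theorem 3 shows that it would have to correlate its coins across time. Theorem 4 shows that it could not reach any power of $T$. The range in between is open.

### A Less Informed Builder

Our lower bounds use the fact that the builder sees the realized plan, as it does in (Zin05). They say nothing about a robot that must be built before the agent flips its coins. We have also made no attempt to make the agents of Theorem 2 computationally efficient.

## Conclusion

Swap response regret can be strengthened in every game by showing the robot a slowly growing preview of the agent's plan. In the worst $n\times n$ game, the limit is about $\log_{n^2}\ln T$ steps for behaviors and of order $\log T$ for fresh-coin agents. With a positive discount factor, no agent reaches $T^\delta$ steps in the gift game, and no two minimizers reach a whole-plan correlated equilibrium in matching pennies.
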